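# A Threshold at Rejection Probability 1/2 for the Spectral Gap of Autoregressive Metropolis-Hastings Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the Metropolis-Hastings algorithm with the Gaussian autoregressive (pCN) proposal of correlation $1-\varepsilon$, in any dimension. We ask how small its spectral gap can be, over all targets with a density against the Gaussian reference measure, if the rejection probability is at most a fixed $\bar r\in(0,1)$. As $\varepsilon\to0$, the logarithm of the worst inverse gap has order $1/\varepsilon$ when $\bar r<1/2$. When $\bar r\ge1/2$, it equals $2\Phi^{-1}(\bar r)^2/\varepsilon^2$ plus a term of exact order $\varepsilon^{-1}\log(1/\varepsilon)$, where $\Phi$ is the standard normal distribution function. The lower bound on the gap is dimension-free and needs no regularity of the target. The matching examples are one-dimensional.

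Key words: Spectral gap, rejection probability, preconditioned Crank-Nicolson algorithm, Gaussian isoperimetry.

MSC Numbers: 65C05, 65C40, 60J22, 60G15

## 1 Introduction

Atchadé and Perron (2007) proved that an ergodic Metropolis-Hastings (MH) chain whose accepted moves define a compact operator is geometrically ergodic exactly when its rejection probability $r$ stays away from one. For the independence sampler they also located the spectrum, following Liu (1996), and their result turns a bound $r\le\bar r$ into a spectral gap of at least $1-\bar r$. For other proposals their criterion gives no rate. Some restriction on the proposal is unavoidable: a Gaussian random walk on a Cauchy target has $\sup r<1$ and is not geometrically ergodic (Mengersen and Tweedie (1996)).

This note determines how far the criterion can be made quantitative for the proposal
$$y=\rho x+\sqrt{1-\rho^2}\,\xi,\qquad \xi\ \text{Gaussian},\quad \rho=1-\varepsilon .$$
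This is the preconditioned Crank-Nicolson (pCN) algorithm (Cotter et al. (2013)). It is the independence sampler when $\varepsilon=1$. In finite dimension it satisfies the Hilbert-Schmidt condition (2.10) of Atchadé and Perron for every $\varepsilon$.

The published dimension-free gaps for pCN that we know use further information on the target. Hairer et al. (2014) assume a locally Lipschitz potential and a lower bound on the acceptance of moves into certain balls. Vollmer (2015) assumes a likelihood bounded above and below. Andrieu et al. (2024) obtain explicit bounds for smooth convex potentials, and Kim and Rao (2026) treat locally bounded quasiconvex potentials.

We assume only that $r\le\bar r$. Theorem 2.1 gives a lower bound on the gap, and Theorem 2.2 gives examples that match it. Together they show that, for small $\varepsilon$, the best possible guarantee changes abruptly at $\bar r=1/2$. The logarithm of the worst inverse gap has order $\varepsilon^{-1}$ below this value, $\varepsilon^{-1}\log(1/\varepsilon)$ at it, and $\varepsilon^{-2}$ above it. In the last case we find the exact leading constant and the order of the next term.

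The proof steers two points towards each other through accepted moves. If each point accepts more than half of the noise, the two accepted sets still meet after a shift, and the points can be made to coincide. Otherwise isoperimetry only brings them to a critical distance, which must be crossed in one jump.

Several ingredients are borrowed. The contraction of coupled pCN proposals is used by Hairer et al. (2014). That hypercontractivity makes small sets expand goes back to Ahlswede and Gács (1976). Combining it with a connectivity estimate to get a gap is in the spirit of Aida (1998). Lemma 2.1 is a Gaussian version of the pruning argument for expander graphs (see Upfal (1994)).

## 2 Spectral Gap of the Autoregressive Metropolis-Hastings Chain

Let $\gamma$ be a centred Gaussian measure, other than a point mass, on a separable Banach space $\mathcal S$. Let $(H,|\cdot|)$ be its Cameron-Martin space. For the standard Gaussian measure on $\mathbb R^d$, this is $\mathbb R^d$ with the Euclidean norm. For $0<\varepsilon\le1$ put
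$$\rho=1-\varepsilon,\qquad \beta=\sqrt{1-\rho^2}\ge\sqrt\varepsilon,\qquad \kappa=\frac{1+\rho}{1-\rho}\le\frac2\varepsilon .$$
Let $Q(x,\cdot)$ be the law of $\rho x+\beta\xi$ with $\xi\sim\gamma$. This kernel is reversible with respect to $\gamma$.

A target is a probability measure $\pi(dx)=w(x)\gamma(dx)$, with $w:\mathcal S\to[0,\infty)$ Borel. Where $w(x)>0$, the acceptance and rejection probabilities are
$$\alpha(x,y)=\min\{1,w(y)/w(x)\},\qquad r(x)=1-\int\alpha(x,y)\,Q(x,dy).$$
The chain acts on $L^2(\pi)$ as $K=M_r+U$, where $M_r$ is multiplication by $r$ and $Uf(x)=\int\alpha(x,y)f(y)Q(x,dy)$. Define
$$\mathcal E(f)=\langle f,(I-K)f\rangle_\pi,\qquad \operatorname{Gap}=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}.$$

Let $S_l=\{w>l\}$ and
$$\mathcal E_l(f)=\frac12\iint_{S_l\times S_l}(f(x)-f(y))^2\,\gamma(dx)Q(x,dy).$$
Since $\min\{w(x),w(y)\}=\int_0^\infty 1_{S_l}(x)1_{S_l}(y)\,dl$, we have
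$$\mathcal E(f)=\int_0^\infty\mathcal E_l(f)\,dl,\qquad \langle f,Uf\rangle_\pi=\int_0^\infty\langle f1_{S_l},Q(f1_{S_l})\rangle_\gamma\,dl. \tag{2.1}$$
The operator $Q$ is positive semidefinite, hence so is $K$. Therefore $1-\operatorname{Gap}$ is the norm of $K$ on functions of mean zero.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We use $\varphi\le1/2$ and $\varphi(x+1)\le\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$. We also need three classical inequalities. Part (a) below is due to Nelson (1973), and part (b) to Sudakov and Tsirelson (1974) and Borell (1975). For part (c) see Kuelbs and Li (1998).

**Proposition 2.1.** *Let $N$ be a Borel set with $\gamma(N)\ge\Phi(b)$.*

*(a) For $f,g\in L^2(\gamma)$, $\langle f,Qg\rangle_\gamma\le\|f\|_{L^{1+\rho}(\gamma)}\|g\|_{L^{1+\rho}(\gamma)}$.*

*(b) For $t\ge0$, the set $N+\{h\in H:|h|\le t\}$ has inner measure at least $\Phi(b+t)$.*

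*(c) For $h\in H$, $\gamma(N+h)\ge\Phi(b-|h|)$.*

The first lemma enlarges a small set to one that is hard to enter.

**Lemma 2.1.** *Let $0<\eta\le1$ and $0<m\le(\eta/4)^\kappa$. Every Borel set $Z_0$ with $\gamma(Z_0)\le m$ is contained in a Borel set $Z$ such that $\gamma(Z)\le2m$ and $Q(x,Z)\le\eta$ for all $x\notin Z$.*

*Proof.* Define $Y_j=\{x:Q(x,Z_j)>\eta\}$ and $Z_{j+1}=Z_0\cup Y_j$. The sets $Z_j$ increase. Suppose that $\gamma(Z_j)\le2m$. By Proposition 2.1(a),
$$\eta\,\gamma(Y_j)\le(2m\,\gamma(Y_j))^{1/(1+\rho)}.$$
If $\gamma(Y_j)>m$, this gives $\eta^{1+\rho}\le2m^{1-\rho}\le2(\eta/4)^{1+\rho}$, which is false. Thus $\gamma(Z_{j+1})\le2m$. Take $Z=\bigcup_jZ_j$. $\square$

The second lemma does the steering.

**Lemma 2.2.** *Let $N,N'$ be Borel sets with $\gamma(N)>\Phi(b)$ and $\gamma(N')>\Phi(b')$, and let $v\in H$. There are $\xi\in N$ and $\xi'\in N'$ with $\xi-\xi'\in H$ and*
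$$|v+\xi-\xi'|\le(|v|-b-b')_+ .$$

*Proof.* If $b+b'\ge0$, let $h$ have the direction of $v$ and length $\min\{|v|,b+b'\}$. By Proposition 2.1(c), $\gamma(N+h)>\Phi(-b')$, so $N+h$ meets $N'$. We may therefore take $\xi'=\xi+h$.

If $b+b'<0$, Proposition 2.1(b) shows that the enlargement of $N$ by radius $-b-b'$ has inner measure above $\Phi(-b')$. It meets $N'$, and the triangle inequality finishes the proof. $\square$

We write the bound on the rejection probability as $\bar r=\Phi(z)$, so that $\bar r=1/2$ corresponds to $z=0$. Put $z_\pm=\max\{\pm z,0\}$ and
$$s=\varepsilon+z_-,\qquad \Lambda=\frac1\varepsilon\log\Big(2+\frac1s\Big). \tag{2.2}$$
Fix $z_0>0$. The letters $c$ and $C$ denote positive constants that depend only on $z_0$ and may change from line to line. In particular, they do not depend on $\mathcal S$, $\gamma$, $\pi$ or $\varepsilon$.

**Theorem 2.1.** *Let $|z|\le z_0$ and $0<\varepsilon\le1$. If $r\le\Phi(z)$ $\pi$-almost everywhere, then*
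$$\operatorname{Gap}\ \ge\ \exp\Big(-\frac{2z_+^2}{\varepsilon^2}-C\Lambda\Big).$$

*Proof.* Put $a=\Phi(-z)$ and $\delta=\frac12(a/4)^\kappa$. We claim that there are numbers
$$0\le L\le C\Lambda,\qquad 1\ge\theta\ge\exp(-2z_+^2/\varepsilon^2-C\Lambda)$$
with the following property. Let $l>0$, let $A,B\subseteq S_l$ be Borel sets with $\gamma(A),\gamma(B)\ge\delta$, and let $f$ be a bounded Borel function with $f\ge1$ on $A$ and $f\le0$ on $B$. Then
$$\mathcal E_{le^{-L}}(f)\ge\theta. \tag{2.3}$$

We first deduce the theorem. As $\gamma$ has no atoms, there are a level $l_0\ge0$ and a Borel set $T$ with $\{w>l_0\}\subseteq T\subseteq\{w\ge l_0\}$ and $\gamma(T)=2\delta$. Each $S_l$ either contains $T$ or is contained in it.

Let $f$ be bounded. After subtracting a constant, we may assume that both $T\cap\{f\ge0\}$ and $T\cap\{f\le0\}$ have $\gamma$-measure at least $\delta$. Set $q_l=(\mathcal E_{le^{-L}}(f)/\theta)^{1/2}$. Then
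$$\gamma(S_l\cap\{|f|>q_l\})\le2\delta .$$
This is clear if $S_l\subseteq T$. If $T\subseteq S_l$ and the inequality failed, then (2.3) would fail for $f/q$ or $-f/q$, for some $q>q_l$.

Hölder's inequality now gives
$$\|f1_{S_l}\|_{L^{1+\rho}(\gamma)}\le(2\delta)^{1/(2\kappa)}\|f1_{S_l}\|_{L^2(\gamma)}+q_l .$$
Square this bound, use Proposition 2.1(a), and integrate over $l$. By (2.1),
$$\langle f,Uf\rangle_\pi\le\frac a2\|f\|^2_{L^2(\pi)}+\frac{2e^L}\theta\,\mathcal E(f).$$
Since $1-r\ge a$, we also have $a\|f\|^2_{L^2(\pi)}\le\mathcal E(f)+\langle f,Uf\rangle_\pi$. It follows that
$$\operatorname{Var}_\pi f\le\|f\|^2_{L^2(\pi)}\le\frac{6e^L}{a\theta}\,\mathcal E(f).$$
Bounded functions are dense in $L^2(\pi)$, so the theorem follows.

*Proof of the claim:*

*Step 1: parameters.* Let $R=2/\varphi(z_0+1)$ and $b_0=\sqrt{2\log(4/\delta)}$. Since $b_0\le C\varepsilon^{-1/2}$, we can fix $M\ge1+z_0$, depending only on $z_0$, such that
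$$2\varepsilon b_0/\beta+2z_0\le M .$$
Note that $s\le M$. Define
$$\eta=\frac s{8RM},\qquad \ell=\log\frac Ms,\qquad t_*=\frac{\sqrt{2\log(1/(2\eta))}+z_0+1}{2\eta},$$
$$n_*=1+\frac{2\ell}\varepsilon,\qquad \tau=\frac1{2n_*+3},\qquad L=\frac{4RM\ell}\varepsilon+2t_*,$$
$$p=\min\Big\{\eta,\ \Phi\Big(-\frac{2z_+}\varepsilon-z_0-2\Big)\Big\},\qquad m=\min\Big\{\Big(\frac\eta4\Big)^\kappa,\frac\delta4\Big\},\qquad \theta=\frac{p\tau^2m}2 .$$
Because $s\ge\varepsilon$, each of $t_*$, $n_*$, $L$ and $\log(1/m)$ is at most $C\Lambda$. Also $\log(1/p)\le2z_+^2/\varepsilon^2+C\Lambda$. Thus $L$ and $\theta$ have the required sizes.

*Step 2: the exceptional set.* Write $S'=S_{le^{-L}}$ and define
$$J_x=\{y\in S':|f(y)-f(x)|>\tau\},$$
$$Z_0=\{x\in S':Q(x,J_x)>p\}\cup\{x\in S':r(x)>\Phi(z)\}.$$
The second set in this union is $\gamma$-null, so $\mathcal E_{le^{-L}}(f)\ge p\tau^2\gamma(Z_0)/2$.

Suppose that (2.3) fails. Then $\gamma(Z_0)\le m$. Let $Z$ be given by Lemma 2.1, so that $\gamma(Z)\le\delta/2$. We shall find a point of $Z_0$ outside $Z$, which is a contradiction.

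*Step 3: available moves.* Let $x\in S'\setminus Z$ and $2\eta\le\mu\le1/R$. We show that there are $t\in[0,t_*]$ and a Borel set $N$ with
$$\gamma(N)>\Phi(-z-R\mu+\mu t), \tag{2.4}$$
such that every $x'\in\rho x+\beta N$ satisfies
$$w(x')>e^{-t}w(x),\qquad x'\notin Z\cup J_x. \tag{2.5}$$

Let $N_t=\{\xi:w(\rho x+\beta\xi)>e^{-t}w(x)\}$. Then
$$\int_0^\infty e^{-t}\gamma(N_t)\,dt=1-r(x)\ge\Phi(-z).$$
On the other hand, the choice of $R$ gives
$$\int_0^\infty e^{-t}\big[\Phi(-z-R\mu+\mu t)+\mu\big]\,dt\le\Phi(-z-R\mu)+\frac{3\mu}2\le\Phi(-z)-\frac\mu2 .$$
So for some $t\ge0$ we have $\gamma(N_t)>\Phi(b)+\mu$, where $b=-z-R\mu+\mu t$. This forces $\Phi(-b)>\mu$. Hence $b\le\sqrt{2\log(1/\mu)}$, and so $t\le t_*$.

Remove from $N_t$ those $\xi$ for which $\rho x+\beta\xi\in Z\cup J_x$. They have measure at most $\eta+p\le\mu$. What remains is the required set $N$.

*Step 4: two walks.* The sets $A\setminus Z$ and $B\setminus Z$ have measure at least $\delta/2>\Phi(-b_0)$. Lemma 2.2 with $v=0$ provides $x_0\in A\setminus Z$ and $y_0\in B\setminus Z$ with $|x_0-y_0|\le2b_0$.

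Suppose that $x_k,y_k\in S'\setminus Z$ have been constructed, with $x_k-y_k\in H$. Put
$$d_k=\frac\varepsilon\beta|x_k-y_k|,\qquad \Delta_k=d_k-2z,$$
and suppose that $\Delta_k\le M$. This holds for $k=0$.

If $d_k\le2z_++\varepsilon$, stop. Otherwise $\Delta_k>s$, so $\mu_k=\Delta_k/(4RM)$ lies in $[2\eta,1/R]$. Apply Step 3 at $x_k$ and at $y_k$ with this value of $\mu$, obtaining $(t_k,N)$ and $(t_k',N')$. Apply Lemma 2.2 to $N$ and $N'$ with $v=\rho(x_k-y_k)/\beta$, and set
$$x_{k+1}=\rho x_k+\beta\xi,\qquad y_{k+1}=\rho y_k+\beta\xi' .$$
By (2.4),
$$d_{k+1}\le\Big(\rho d_k+\varepsilon\big[2z+2R\mu_k-\mu_k(t_k+t_k')\big]\Big)_+ .$$
If the walks do not stop at time $k+1$, then $d_{k+1}>0$ and the positive part can be dropped. Using $2R\mu_k\le\Delta_k/2$, we obtain
$$s<\Delta_{k+1}\le\Delta_k\Big(1-\frac\varepsilon2-\frac{\varepsilon(t_k+t'_k)}{4RM}\Big).$$
In particular $\Delta_{k+1}\le M$. Taking logarithms shows that, at any time $k$ at which the walks have not stopped,
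$$\frac{\varepsilon k}2+\frac\varepsilon{4RM}\sum_{j<k}(t_j+t_j')\le\ell. \tag{2.6}$$
By (2.5), (2.6) and $t_k,t'_k\le t_*$, both $w(x_{k+1})$ and $w(y_{k+1})$ exceed $le^{-L+t_*}$. The new points therefore lie in $S'\setminus Z$, and the construction can continue.

By (2.6) the walks stop at a time $n\le n_*$. Each move stays in $S'$ and avoids the set $J_x$ of its starting point $x$, so
$$f(x_n)\ge1-n\tau,\qquad f(y_n)\le n\tau .$$

*Step 5: the last jump.* Apply Step 3 at $y_n$ with $\mu=1/R$. It gives a set $N'$ with $\gamma(N')>\Phi(-z_0-1)$. Since $w(y_n)>le^{-L+t_*}$, every $y\in\rho y_n+\beta N'$ lies in $S'\setminus J_{y_n}$. Hence
$$f(x_n)-f(y)\ge1-(2n+1)\tau>\tau ,$$
that is, $y\in J_{x_n}$.

The vector $v=\rho(x_n-y_n)/\beta$ has $|v|\le2z_+/\varepsilon+1$. By Proposition 2.1(c),
$$Q(x_n,J_{x_n})\ge\gamma(N'-v)>\Phi\Big(-\frac{2z_+}\varepsilon-z_0-2\Big)\ge p .$$
Thus $x_n\in Z_0$, although $x_n\notin Z$. This proves the claim. $\square$

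**Remark 2.1.**

1. For the standard Gaussian measure on $\mathbb R^d$, the integral in condition (2.10) of Atchadé and Perron is $\operatorname{tr}Q^2=(1-\rho^2)^{-d}$. For $\rho>0$ it diverges with $d$. In infinite dimension $U$ need not be compact, as the case $w=1$ shows. Theorem 2.1 is unaffected.

2. The term $2z_+^2/\varepsilon^2$ comes only from the jump in Step 5. All the other steps cost $O(\Lambda)$.

Neither term in Theorem 2.1 can be dispensed with, even on the real line.

**Theorem 2.2.** *There is $\varepsilon_0>0$, depending only on $z_0$, such that the following holds for $|z|\le z_0$, $0<\varepsilon\le\varepsilon_0$ and every $(\mathcal S,\gamma)$. There is a target whose density $w$ is a bounded, continuous, strictly positive function of one linear coordinate, for which $r\le\Phi(z)$ everywhere and*
$$\operatorname{Gap}\ \le\ \exp\Big(-\frac{2z_+^2}{\varepsilon^2}-c\Lambda\Big).$$

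*Proof.* Choose a continuous linear functional $u$ with variance $1/\kappa$ under $\gamma$. Since $\beta/\sqrt\kappa=\varepsilon$, a proposal moves this coordinate to
$$u'=u+\varepsilon(\zeta-u),\qquad \zeta\sim N(0,1).$$
We take $w$ proportional to $W(|u|)$, where $W:\mathbb R\to[0,\infty)$ is continuous, nondecreasing, and equal to a positive constant on some half-line $[u_1,\infty)$.

At a point with $u\ge0$ and $W(u)>0$, the acceptance probability is at least
$$\psi(u)=E\min\{1,W(u')/W(u)\}.$$
For $u\ge u_1$, monotonicity gives $\psi(u)\ge\psi(u_1)$. Points with $u<0$ are covered by symmetry.

To bound the gap, use the test function $\operatorname{sign}(u)$. Under $\gamma(dx)Q(x,dy)$, the variable $V=(u-u')/\varepsilon$ is centred normal with variance $\sigma^2=2/(2-\varepsilon)\le2$. When $u>0>u'$, we have $\min\{|u|,|u'|\}\le\varepsilon V/2$. Therefore
$$\operatorname{Gap}\le\frac{4\,E\,W(\varepsilon V/2)}{\int W(|u|)\,d\gamma}. \tag{2.7}$$

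We may allow $W$ to vanish. Replacing it by $\max\{W,\lambda\}$ with $\lambda>0$ preserves the bound on $r$: every proposal is accepted where $W\le\lambda$, and acceptance can only increase elsewhere. For small $\lambda$, the right side of (2.7) at most doubles.

*First example.* Let $h=\varphi(z_0+1)$, assume $\varepsilon\le h$, and put
$$k=h/\varepsilon\ge1,\qquad W(u)=\min\{(u-z)_+,h\}^k .$$
Let $u=z+y$ with $0<y\le h$. Write $u'=u-\varepsilon j$, where $j=u-\zeta$. The event $j\le0$ has probability $\Phi(-z-y)$, and on it $W(u')\ge W(u)$. On the interval $0<j\le y/h\le1$, the density of $j$ is at least $h$, and Bernoulli's inequality gives
$$W(u')/W(u)=(1-\varepsilon j/y)^k\ge1-hj/y .$$
Consequently
$$\psi(u)\ge\Phi(-z-y)+h\int_0^{y/h}(1-hj/y)\,dj=\Phi(-z-y)+\frac y2\ge\Phi(-z).$$
Thus $r\le\Phi(z)$.

The denominator in (2.7) is at least $h^k\,\Phi(-(z_0+1)\sqrt\kappa)\ge e^{-C/\varepsilon}$.

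For the numerator, the Gaussian moment bound $EV_+^k\le(\sigma^2k)^{k/2}$ gives $E(\varepsilon V_+/2)^k\le\varepsilon^{k/2}$. If $z\ge0$, shifting the variable of integration by $2z/\varepsilon$ yields
$$E(\varepsilon V/2-z)_+^k\le e^{-2z^2/(\sigma^2\varepsilon^2)}\,\varepsilon^{k/2}=e^{-2z^2/\varepsilon^2+z^2/\varepsilon}\,\varepsilon^{k/2}.$$
If $z<0$, Minkowski's inequality bounds the same expectation by $(z_-+\sqrt\varepsilon)^k$.

When $s\le1$ we have $z_-+\sqrt\varepsilon\le2\sqrt s$. In both cases, then,
$$\operatorname{Gap}\le\exp\Big(-\frac{2z_+^2}{\varepsilon^2}-\frac h{2\varepsilon}\log\frac1s+\frac C\varepsilon\Big).$$
This proves the theorem when $s\le s_0$, for a small enough $s_0$ depending only on $z_0$.

*Second example.* Take $\varepsilon_0\le\min\{h,s_0\}$. In the remaining case $s>s_0$, we have $z<0$ and $\Lambda\le C/\varepsilon$. Put
$$\bar r=\Phi(z),\qquad g=\bar r/2,\qquad W(u)=\exp\big(g\min\{u,g/4\}/\varepsilon\big).$$
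For $0\le u\le g/4$ we have $1-\psi(u)\le g\,E|\zeta-u|\le\bar r$. Thus $r\le\bar r$.

The numerator in (2.7) is at most $4Ee^{gV/2}\le8$. Since $\Phi(-x)\ge\varphi(0)e^{-x^2-1}$ for $x\ge0$, the denominator is at least
$$e^{g^2/(4\varepsilon)}\,\Phi(-g\sqrt\kappa/4)\ge\varphi(0)\,e^{-1}e^{g^2/(8\varepsilon)} .$$
Hence
$$\operatorname{Gap}\le55\exp\Big(-\frac{\bar r^2}{32\varepsilon}\Big). \tag{2.8}$$
As $\bar r\ge\Phi(-z_0)$, this is at most $e^{-c\Lambda}$ once $\varepsilon_0$ is small enough. $\square$

Let $G(\bar r,\varepsilon)$ be the infimum of the spectral gap over all targets on $(\mathcal S,\gamma)$ with $r\le\bar r$ $\pi$-almost everywhere. The two theorems give the following.

**Corollary 2.1.** *Fix $\bar r\in(0,1)$. As $\varepsilon\to0$, with implied constants depending only on $\bar r$,*
$$\log\frac1{G(\bar r,\varepsilon)}=\begin{cases}\Theta\big(\varepsilon^{-1}\big)&\text{if }\bar r<1/2,\\[2pt] \Theta\big(\varepsilon^{-1}\log(1/\varepsilon)\big)&\text{if }\bar r=1/2,\\[2pt] 2\,\Phi^{-1}(\bar r)^2\,\varepsilon^{-2}+\Theta\big(\varepsilon^{-1}\log(1/\varepsilon)\big)&\text{if }\bar r>1/2.\end{cases}$$

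**Remark 2.2.**

1. The theorems are uniform for $\bar r$ in compact subsets of $(0,1)$, so they also describe the passage through the threshold. For $1/4\le\bar r\le1/2$ and small $\varepsilon$, the order of $\log(1/G)$ is $\varepsilon^{-1}\log\big(1/(\frac12-\bar r+\varepsilon)\big)$. The $\varepsilon^{-2}$ term takes over when $\bar r-\frac12$ is large compared with $\sqrt{\varepsilon\log(1/\varepsilon)}$.

2. On the real line, the examples satisfy all the hypotheses of Theorem 2.1 of Atchadé and Perron. They therefore limit any quantitative form of that theorem. The derivation of (2.8) is valid for all $\bar r\in(0,1)$ and $\varepsilon\in(0,1]$. It shows that a rejection bound alone cannot guarantee a gap polynomial in $\varepsilon$ unless $\bar r=O\big(\sqrt{\varepsilon\log(1/\varepsilon)}\big)$.

3. We have not determined the constant in front of $\Lambda$, and we do not claim matching bounds when $\bar r$ tends to $0$ or $1$.
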